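\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assum}{Assumption}[section]

\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\epc}{\mathbb{E}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[2]{\left\langle#1,#2\right\rangle}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\large\bf A Short Convergence Proof for Riemannian Stochastic Gradient Descent on Hadamard Manifolds}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:}
The four convergence theorems of Sakai and Iiduka for mini-batch Riemannian stochastic gradient descent (RSGD) on a Hadamard manifold are derived from one application of Taylor's formula.
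In the two theorems that do not assume $L$-smoothness, the curvature comparison inequality is replaced by the fact that a continuous function on a compact set has a maximum.
Neither a lower curvature bound nor square-summable step sizes are needed.
When a lower curvature bound is given, differentiating at a maximum point recovers the known explicit constant.
These two theorems are proved for bounded iterates, the hypothesis under which they were announced, and examples show that the printed version of this hypothesis, a bound in expectation, is not sufficient.
The critical batch sizes follow, in corrected form, from the inequality of arithmetic and geometric means.

\section{Introduction}
Hyperbolic spaces and manifolds of symmetric positive definite matrices serve as parameter spaces in representation learning and imaging \cite{nickel,pennec}.
Both are Hadamard manifolds, and the basic stochastic method on them is Bonnabel's RSGD \cite{bonnabel}.

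Sakai and Iiduka \cite{si} analyzed RSGD with mini-batches.
Their main result has four parts.
Theorems 3.4 and 3.5 of \cite{si} bound the gradient of an $L$-smooth objective for constant and diminishing step sizes.
Theorems 3.8 and 3.9 of \cite{si} drop $L$-smoothness and bound a variational-inequality residual $V_k(x)$.
The first pair follows the usual descent argument \cite{ghadimi}, which Oowada and Iiduka \cite{oowada} later extended to retractions and growing batches.
The geometry enters in the second pair, where one must control the change of the squared distance $d(\cdot,x)^2$ in one step.

Two ways of doing this are in common use.
Zhang and Sra \cite{zhang} proved a substitute for the law of cosines from Toponogov's theorem and a differential inequality in hyperbolic trigonometry, and this is the tool used in \cite{si}.
The shorter way integrates the Hessian comparison theorem along the step; see \cite[Theorem 3]{bonnabel}, \cite[Theorem 5.3.21]{lezcano}, and \cite{martinez}.
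The recent monograph \cite[Section 2.3]{wang} also proceeds through a comparison inequality.
In all of these, the manifold is compared with a model space of constant curvature.

We observe that this step can be omitted.
The squared distance is smooth, so its Hessian has a largest eigenvalue $\Lambda$ on a ball that contains the iterates, and the convergence proof needs nothing else.
The two pairs of theorems then become one lemma (Lemma \ref{lem:main}), applied to the objective and to the squared distance.
The constant loses nothing: if the curvature is bounded below, $\Lambda$ is at most the constant of Zhang and Sra.
We prove this directly in Proposition \ref{prp:zeta}, on which no convergence statement depends.
Table \ref{tab:compare} compares the proofs.

The individual devices are known.
Bonnabel \cite[Theorem 1]{bonnabel} bounded the Hessian of the objective by compactness, and Wu \cite{wu} uses bounds of this kind for objectives and confinement functions.
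General Lyapunov and test functions appear in \cite{durmus,bianchi}, and the summation for monotone step sizes is Zinkevich's \cite{zinkevich}.
Our contribution is to show that they suffice for all four theorems. For the $L$-smooth pair, we claim only a shorter presentation.

One hypothesis needs care.
Table 1 of \cite{si} states Theorems 3.8 and 3.9 for iterates in a bounded set, and the proof of Lemma 3.7 there bounds $d(x_k,x)$ along each sample path.
The printed Assumption 3.1 of \cite{si}, however, bounds only expectations.
We prove the theorems for iterates in a bounded set, and we show that both are false under the printed assumption alone.

Section \ref{sec:prelim} fixes the setting and proves the lemma.
Section \ref{sec:analysis} deduces the convergence theorems and the critical batch sizes.
Section \ref{sec:examples} gives the two counterexamples, and Section \ref{sec:conclusion} is a summary.

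\begin{table}[htbp]
\centering\small
\caption{Ingredients of the proofs in \cite{si} and in this paper.\label{tab:compare}}
\begin{tabular}{lll}
\toprule
 & \cite{si} & This paper \\
\midrule
One-step distance bound & Zhang--Sra inequality & Taylor's formula \\
Lower curvature bound & assumed & not needed \\
Stochastic recursions & two & one \\
Diminishing steps, $\sum\alpha_k=\infty$ & $\sum\alpha_k^2<\infty$ & $\alpha_k\to0$ \\
Geometric constant & $\zeta(\kappa,D)$ & $\Lambda\le\zeta(\kappa,D)$ \\
\bottomrule
\end{tabular}
\end{table}

\section{Mathematical Preliminaries}\label{sec:prelim}
Throughout, $M$ is a finite-dimensional Hadamard manifold: it is complete and simply connected, and its sectional curvatures are nonpositive.
We write $d$ for its distance and $B(x,D)$ for the closed ball of radius $D$ about $x$, and we omit base points from inner products and norms.
For a smooth function $\varphi$, ``$\Hess\varphi\le\Lambda$ on $C$'' means that $\ip{\Hess\varphi(y)v}{v}\le\Lambda\norm{v}^2$ for $y\in C$ and $v\in T_yM$.
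The left side is the second derivative of $t\mapsto\varphi(\Exp_y(tv))$ at $t=0$.

We use the following textbook facts \cite{tsakai}.
Each exponential map $\Exp_x:T_xM\to M$ is a diffeomorphism with $d(x,\Exp_x(v))=\norm{v}$.
Closed balls are compact and geodesically convex.
The function $\varphi_x:=\frac12d(\cdot,x)^2$ is smooth, and
\begin{equation}\label{eq:gauss}
\grad\varphi_x(y)=-\Exp_y^{-1}(x).
\end{equation}

\subsection{Riemannian stochastic optimization problem}
The objective is a smooth expected loss $f(y)=\epc[\ell(y;\xi)]$ on $M$.
Given $x_0\in M$, positive step sizes $(\alpha_k)_{k=0}^\infty$, and a batch size $b$, RSGD generates
\[
x_{k+1}=\Exp_{x_k}(-\alpha_kh_k),
\]
where $h_k$ is the mean of $b$ independently sampled unbiased stochastic gradients at $x_k$, each of variance at most $\sigma^2$.
As in \cite{si}, all that is used is
\[
\epc[h_k\mid x_k]=\grad f(x_k),\qquad
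\epc\bigl[\norm{h_k-\grad f(x_k)}^2\bigm|x_k\bigr]\le\frac{\sigma^2}{b}.
\]
Expanding the square gives
\begin{equation}\label{eq:moment}
\epc\norm{h_k}^2\le\frac{\sigma^2}{b}+g_k,\qquad\text{where }g_k:=\epc\norm{\grad f(x_k)}^2.
\end{equation}
Below, $K$ is any positive integer, and $\sum_{k<K}$ runs over $k=0,\dots,K-1$.

\subsection{Useful Lemma}
All four convergence theorems are cases of the next statement.

\begin{lemma}\label{lem:main}
Let $C\subset M$ be a geodesically convex set that almost surely contains every $x_k$.
Let $\Lambda\ge0$, and let $\varphi:M\to\real$ be smooth, with $\varphi\ge0$ and $\Hess\varphi\le\Lambda$ on $C$.
Suppose that $\norm{\grad f(x_k)}$ and $\norm{\grad\varphi(x_k)}$ are square integrable for each $k$, and put
\[
r_k:=\epc\ip{\grad f(x_k)}{\grad\varphi(x_k)}-\frac{\Lambda\alpha_k}{2}\Bigl(\frac{\sigma^2}{b}+g_k\Bigr).
\]
\begin{enumerate}[label=(\roman*)]
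\item $\sum_{k<K}\alpha_kr_k\le\varphi(x_0)$.
\item If $\sum_k\alpha_k=\infty$, then $\liminf_{k}r_k\le0$.
\item If $(\alpha_k)$ is nonincreasing and $\varphi\le U$ on $C$, then $\sum_{k<K}r_k\le U/\alpha_{K-1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The geodesic from $x_k$ to $x_{k+1}$ lies in $C$, so Taylor's formula along it gives
\[
\varphi(x_{k+1})\le\varphi(x_k)-\alpha_k\ip{h_k}{\grad\varphi(x_k)}+\frac{\Lambda\alpha_k^2}{2}\norm{h_k}^2.
\]
Take expectations, using unbiasedness and \eqref{eq:moment}.
The numbers $u_k:=\epc\,\varphi(x_k)\ge0$ are finite by induction, and
\[
\alpha_kr_k\le u_k-u_{k+1}.
\]
Summing gives (i).
If $\liminf_kr_k>0$ and $\sum_k\alpha_k=\infty$, the sums in (i) tend to $+\infty$; this proves (ii).
For (iii), set $\alpha_{-1}:=\alpha_0$. Since $U-u_k\ge0$ and $\alpha_k\le\alpha_{k-1}$,
\[
r_k\le\frac{U-u_{k+1}}{\alpha_k}-\frac{U-u_k}{\alpha_{k-1}},
\]
and the sum of the right sides telescopes to at most $U/\alpha_{K-1}$.
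\end{proof}

\section{Convergence of RSGD on a Hadamard Manifold}\label{sec:analysis}
We apply Lemma \ref{lem:main} first to the objective and then to the squared distance.

\subsection{Convergence with $L$-smoothness}
The function $f$ is geodesically $L$-smooth, where $L>0$, if
\[
\norm{\grad f(x)-\Gamma_y^x\grad f(y)}\le L\,d(x,y)\qquad(x,y\in M),
\]
with $\Gamma_y^x$ the parallel transport along the geodesic from $y$ to $x$.
Part (a) below is \cite[Theorem 3.4]{si}, and parts (b) and (c) give \cite[Theorem 3.5]{si}.

\begin{theorem}\label{thm:smooth}
Let $f$ be geodesically $L$-smooth with $f\ge f_\star\in\real$, and put $\Delta:=f(x_0)-f_\star$.
\begin{enumerate}[label=(\alph*)]
\item If $\alpha_k=\alpha<2/L$ for all $k$, then
\[
\frac1K\sum_{k<K}g_k\le\frac{2\Delta}{(2-L\alpha)\alpha K}+\frac{L\alpha}{2-L\alpha}\cdot\frac{\sigma^2}{b}.
\]
\item If $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$, then $\liminf_k\epc\norm{\grad f(x_k)}=0$.
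\item If $(\alpha_k)$ is nonincreasing and $\alpha_m<2/L$ for some $m$, then
\[
\frac1K\sum_{k<K}g_k\le\frac{1}{(2-L\alpha_m)K\alpha_{K-1}}
\Bigl(2\Delta+L\sum_{k<m}\alpha_k^2g_k+\frac{L\sigma^2}{b}\sum_{k<K}\alpha_k^2\Bigr),
\]
where the sum over $k<m$ is finite and independent of $K$.
\end{enumerate}
\end{theorem}
\begin{proof}
The velocity of a geodesic is parallel, so $L$-smoothness gives $\Hess f\le L$.
It also gives $\norm{\grad f(x_{k+1})}\le\norm{\grad f(x_k)}+L\alpha_k\norm{h_k}$, so each $g_k$ is finite by \eqref{eq:moment} and induction.
Apply Lemma \ref{lem:main} with $\varphi=f-f_\star$, $C=M$, and $\Lambda=L$.
Then $2r_k=(2-L\alpha_k)g_k-L\alpha_k\sigma^2/b$, and (i) reads
\begin{equation}\label{eq:smooth}
\sum_{k<K}\alpha_k(2-L\alpha_k)g_k\le2\Delta+\frac{L\sigma^2}{b}\sum_{k<K}\alpha_k^2.
\end{equation}
For a constant step size, this is (a).
In (b), we have $g_k\le2r_k+L\alpha_k\sigma^2/b$ once $L\alpha_k\le1$.
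Hence (ii) gives $\liminf_kg_k=0$, and $\epc\norm{\grad f(x_k)}\le\sqrt{g_k}$.
In (c), for $k<K$, the number $\alpha_{K-1}(2-L\alpha_m)$ is at most $\alpha_k(2-L\alpha_k)$ if $k\ge m$, and at most $2\alpha_k=\alpha_k(2-L\alpha_k)+L\alpha_k^2$ if $k<m$.
Multiply by $g_k$, sum, and use \eqref{eq:smooth}.
\end{proof}

The index $m$ is the $k_0$ in the proof of \cite[Theorem 3.5]{si}, and it exists whenever $\alpha_k\to0$.
It cannot be dispensed with: for $f(y)=3y^2$ on $\real$, $\sigma=0$, and $\alpha_k=1/2$, we have $x_k=(-2)^kx_0$.

\subsection{Convergence without $L$-smoothness}
The performance measure of \cite{si} is
\[
V_k(x):=\epc\ip{\grad f(x_k)}{-\Exp_{x_k}^{-1}(x)}\qquad(x\in M).
\]

\begin{assum}\label{asm:bounded}
There is a bounded subset of $M$ that almost surely contains every $x_k$.
\end{assum}

Fix $x\in M$, and choose $D>0$ with $d(x_k,x)\le D$ almost surely for all $k$.
Let $G>0$ satisfy $g_k\le G^2$ for all $k$; such a $G$ exists because $B(x,D)$ is compact.
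For the same reason,
\[
\Lambda:=\max\bigl\{\ip{\Hess\varphi_x(y)v}{v}:y\in B(x,D),\ v\in T_yM,\ \norm{v}=1\bigr\}
\]
is finite.
It depends only on the ball, and $\Lambda\ge1$ because $\Hess\varphi_x(x)$ is the identity.
Part (a) below corresponds to \cite[Theorem 3.8]{si}, and parts (b) and (c) to \cite[Theorem 3.9]{si}.

\begin{theorem}\label{thm:nonsmooth}
Suppose Assumption \ref{asm:bounded}, and put $S:=\sigma^2/b+G^2$.
\begin{enumerate}[label=(\alph*)]
\item If $\alpha_k=\alpha$ for all $k$, then
\[
\liminf_{k}V_k(x)\le\frac{\Lambda S\alpha}{2},\qquad
\frac1K\sum_{k<K}V_k(x)\le\frac{\Lambda S\alpha}{2}+\frac{d(x_0,x)^2}{2\alpha K}.
\]
\item If $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$, then $\liminf_kV_k(x)\le0$.
\item If $(\alpha_k)$ is nonincreasing, then
\[
\frac1K\sum_{k<K}V_k(x)\le\frac{\Lambda S}{2K}\sum_{k<K}\alpha_k+\frac{D^2}{2K\alpha_{K-1}}.
\]
\end{enumerate}
\end{theorem}
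\begin{proof}
Apply Lemma \ref{lem:main} with $\varphi=\varphi_x$, $C=B(x,D)$, and $U=D^2/2$.
By \eqref{eq:gauss}, $V_k(x)\le r_k+\Lambda S\alpha_k/2$.
Thus (a) follows from (ii) and (i), (b) from (ii), and (c) from (iii).
\end{proof}

The mean-square bound $g_k\le G^2$ is the one used in the proofs of \cite{si}, whereas condition (A1) there is printed as $\epc\norm{\grad f(x_k)}\le G_1$ for some $G_1>0$.
Since $S\le\max\{1,G^2/G_1^2\}(\sigma^2/b+G_1^2)$, the inequalities of \cite{si}, whose constants are unspecified, also hold with $G_1$.

The convergence proofs are now complete.
It remains to compare $\Lambda$ with the constant that appears in the proofs of \cite{si}, namely
\[
\zeta(\kappa,r):=\frac{\sqrt{|\kappa|}\,r}{\tanh(\sqrt{|\kappa|}\,r)}\qquad(\text{read as $1$ if }\kappa r=0).
\]
The next estimate is the classical Hessian comparison.
We prove it by a maximum-principle form of the Riccati method \cite{eschenburg}.

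\begin{proposition}\label{prp:zeta}
If the sectional curvatures on $B(x,D)$ are at least $\kappa$, where $\kappa\le0$, then $\Lambda\le\zeta(\kappa,D)$.
\end{proposition}
\begin{proof}
The function $z(r):=\zeta(\kappa,r)\ge1$ is nondecreasing and satisfies $rz'=z-z^2-\kappa r^2$.
Put $X:=\grad\varphi_x$ and $H:=\nabla X=\Hess\varphi_x$.
Differentiating $\norm{X}^2=2\varphi_x$ gives $HX=X$, and differentiating again gives $(\nabla_vH)X=Hv-H^2v$.
By the definition of the curvature tensor, $(\nabla_vH)X-(\nabla_XH)v=R(v,X)X$.
Hence, for a unit eigenvector $v$ of $H$ with eigenvalue $\lambda$, at a point of the ball at distance $r$ from $x$,
\begin{equation}\label{eq:riccati}
\ip{(\nabla_XH)v}{v}=\lambda-\lambda^2-\ip{R(v,X)X}{v}\le\lambda-\lambda^2-\kappa r^2.
\end{equation}

Let $(y,v)$ maximize $\ip{Hv}{v}-z(d(y,x))$ over $y\in B(x,D)$ and unit vectors $v\in T_yM$.
It suffices to show that the maximum is not positive, so suppose that it is.
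Then $v$ is an eigenvector with eigenvalue $\lambda>z(r)\ge1$, where $r=d(y,x)$, and in particular $y\ne x$.
Parallel transport of $v$ along the geodesic from $y$ toward $x$, whose direction is $-X$, stays in the ball and so cannot increase the maximized quantity.
With \eqref{eq:riccati}, this gives
\[
0\le\ip{(\nabla_XH)v}{v}-rz'(r)\le(\lambda-\lambda^2)-\bigl(z(r)-z(r)^2\bigr).
\]
The right side is negative because $t-t^2$ is strictly decreasing for $t\ge1$, a contradiction.
\end{proof}

Theorem \ref{thm:nonsmooth} therefore holds with the coefficient $\zeta(\kappa,D)/2$ of \cite{si}.
Our other coefficient, $D^2/2$, is printed as $D(x)/2$ in \cite{si}, where $D(x)$ is used at that step as a bound for the squared distance.

\subsection{Rates for Practical Step Sizes}
Put $C_1:=\Lambda/2$ and $C_2:=D^2/2$.
The staircase rule is $\alpha_k=\alpha\gamma^{\min\{\lfloor k/T\rfloor,n\}}$, with $\gamma\in(0,1)$ and integers $T\ge1$ and $n\ge0$. The case $n=0$ is a constant step size.
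Since $\alpha\gamma^n\le\alpha_k\le\alpha$, Theorem \ref{thm:nonsmooth}(c) gives
\begin{equation}\label{eq:stair}
\frac1K\sum_{k<K}V_k(x)\le C_1S\alpha+\frac{C_2}{\alpha\gamma^nK}.
\end{equation}
For $\alpha_k=1/\sqrt{k+1}$, we have $\sum_{k<K}\alpha_k\le2\sqrt K$ and $\sum_{k<K}\alpha_k^2\le1+\log K$. The first of these gives
\begin{equation}\label{eq:sqrt}
\frac1K\sum_{k<K}V_k(x)\le\frac{2C_1S+C_2}{\sqrt K}.
\end{equation}
In the $L$-smooth case, Theorem \ref{thm:smooth}(c) likewise gives $\mathcal O(1/K+\sigma^2/b)$ for the staircase rule with $\alpha\gamma^n<2/L$, and $\mathcal O(\log K/\sqrt K)$ for $\alpha_k=1/\sqrt{k+1}$.

\subsection{Critical Batch Size}
As in \cite{si}, we treat $b$ and $K$ as positive real variables, keep $C_1$, $C_2$, and $G$ fixed, and let $K(b)$ be the value of $K$ at which the right side of \eqref{eq:stair} or \eqref{eq:sqrt} equals $\varepsilon>0$.
Thus $\lceil K(b)\rceil$ steps suffice for accuracy $\varepsilon$.
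A critical batch size $b^\star$ is a minimizer of the oracle complexity $bK(b)$.

\begin{theorem}\label{thm:critical}
Let $\sigma>0$. In both of the following cases, $K(b)$ is convex and decreasing, and $bK(b)$ is convex with unique minimizer $b^\star$.
\begin{enumerate}[label=(\alph*)]
\item For the constant and staircase rules with $\varepsilon>\alpha C_1G^2$, on the range where the denominator of $K(b)$ is positive,
\[
K(b)=\frac{C_2\alpha^{-1}\gamma^{-n}b}{\varepsilon b-(\sigma^2+G^2b)\alpha C_1},\qquad
b^\star=\frac{2\alpha C_1\sigma^2}{\varepsilon-\alpha C_1G^2}.
\]
\item For $\alpha_k=1/\sqrt{k+1}$ and $b>0$,
\[
K(b)=\Bigl(\frac{2C_1\sigma^2+(2C_1G^2+C_2)b}{\varepsilon b}\Bigr)^2,\qquad
b^\star=\frac{2C_1\sigma^2}{2C_1G^2+C_2}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Solving for $K$ gives the formulas for $K(b)$.
In (a), put $b_0:=\alpha C_1\sigma^2/(\varepsilon-\alpha C_1G^2)$ and $t:=b-b_0>0$.
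Up to a common positive factor, $K(b)$ and $bK(b)$ equal $1+b_0/t$ and $t+2b_0+b_0^2/t$.
In (b), put $p:=(2C_1G^2+C_2)/\varepsilon$ and $q:=2C_1\sigma^2/\varepsilon$.
Then $K(b)=(p+q/b)^2$ and $bK(b)=p^2b+2pq+q^2/b$.
These expressions show the convexity and monotonicity.
By the inequality of arithmetic and geometric means, the minima occur exactly at $t=b_0$ and at $b=q/p$.
\end{proof}

This is \cite[Theorem 3.10]{si} with its values of $b^\star$ corrected.
In case (a), the numerator is printed there with $C_2$ in place of $C_1$.
In case (b), the exponential printed there comes from writing $-\log b$ for the derivative of $1/b$.

\section{Counterexamples}\label{sec:examples}
Assumption 3.1 of \cite{si}, read literally, asks only that
\begin{equation}\label{eq:literal}
\sup_k\epc\norm{\grad f(x_k)}<\infty,\qquad\sup_k\epc\,d(x_k,x)<\infty\quad(x\in M).
\end{equation}
We show that this cannot replace Assumption \ref{asm:bounded} of the present paper. Nothing above depends on this section.

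In both examples, $b=1$, $\alpha_0=1$, $\grad f(x_0)=0$, and $\ell(y;\xi)=f(y)-\xi\chi(y)$.
Here $\xi$ is a centered real random variable of finite variance, and $\chi$ is a smooth function supported in $B(x_0,1/2)$ whose gradient at $x_0$ is a unit vector $e$.
The stochastic gradient is then unbiased with bounded variance, $x_1=\Exp_{x_0}(\xi e)$, and steps taken from outside $B(x_0,1/2)$ have no noise.
We specify $f$ by prescribing its gradient on a closed discrete set, which is possible by using bump functions with disjoint, locally finite supports.

\subsection{Constant step size on the line}
\begin{example}
Let $M=\real$, $x_0=0$, $e=1$, and $\alpha_k=1$.
Let $\mathbb P(\xi=j)$ be proportional to $|j|^{-5}$ on the nonzero integers, so that $\epc|\xi|^3<\infty=\epc\,\xi^4$.
Prescribe $f'(j)=j-j^2-\frac12$ at the nonzero integers and $f'(y)=2y$ on $\mathbb Z+\frac12$.
Then $x_1=\xi$, and $x_k=(-1)^k(\xi^2+\frac12)$ for $k\ge2$.
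Hence \eqref{eq:literal} holds, but
\[
V_k(0)=2\,\epc\bigl[(\xi^2+\tfrac12)^2\bigr]=+\infty\qquad(k\ge2).
\]
Both conclusions of \cite[Theorem 3.8]{si} fail.
\end{example}

\subsection{Diminishing step size on the hyperbolic plane}
The second example shows that higher moments of the distance do not restore the rate \eqref{eq:sqrt}, even when $g_k$ is bounded.

\begin{example}
Let $M$ be the hyperbolic plane of curvature $-1$, let $\alpha_k=1/\sqrt{k+1}$, and let $\Phi:[0,\infty)\to[0,\infty)$ be any nondecreasing function with $\Phi(r)\ge r^2$.
Choose radii $1<\rho_1<\rho_2<\cdots$ tending to infinity so slowly that $\sum_n2^{-n}\Phi(\rho_n)<\infty$.
Let $\theta_n$ be the central angle of a chord of length $1$ in the circle of radius $\rho_n$ about $x_0$.
This angle is strictly monotone in the radius, so by avoiding countably many radii we may take every $\theta_n/\pi$ irrational.
Let $\xi$ take each of the values $\pm\rho_n$ with probability $2^{-n-1}$.

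For $1\le k\le2^n$, let $y^\pm_{n,k}$ be the image of $\Exp_{x_0}(\pm\rho_ne)$ under the rotation about $x_0$ by $(k-1)\theta_n$.
These points are distinct and form a closed discrete set.
Prescribe
\[
\grad f(y^\pm_{n,k})=-\alpha_k^{-1}\Exp^{-1}_{y^\pm_{n,k}}(y^\pm_{n,k+1})\quad(k<2^n),\qquad
\grad f(y^\pm_{n,2^n})=0.
\]
If the first sample is $\pm\rho_n$, the iterates move around the $n$th circle by unit chords and stop at time $2^n$.
In particular, $\epc\,\Phi(\sup_kd(x_k,x_0))<\infty$.

For $k\ge1$, let $\nu(k)$ be the least $n$ with $2^n>k$.
The iterate moves at time $k$ with probability $2^{1-\nu(k)}\in[\frac1{k+1},\frac2{k+1}]$.
Its gradient then has norm $\sqrt{k+1}$, and is zero otherwise.
Thus $g_k\le2$, and \eqref{eq:literal} holds.
By the formula for a hyperbolic right triangle, the angle between a unit chord and the inward radius has cosine $\tanh(\frac12)/\tanh\rho_n\ge\tanh(\frac12)$.
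Therefore,
\[
V_k(x_0)\ge\frac{\tanh(\frac12)\,\rho_{\nu(k)}}{\sqrt{k+1}}\qquad(k\ge1).
\]
Since $\rho_{\nu(k)}\to\infty$, we obtain $K^{-1/2}\sum_{k<K}V_k(x_0)\to\infty$.
The averaged bound in \cite[Theorem 3.9]{si} fails for every choice of its constants.
\end{example}

\section{Conclusion}\label{sec:conclusion}
One Taylor estimate, applied to $f$ and to $\frac12d(\cdot,x)^2$, gives the four convergence theorems of Sakai and Iiduka.
A lower curvature bound is needed only to estimate a constant, and that estimate follows by differentiating at a maximum point.
For the two theorems without $L$-smoothness, boundedness of the iterates cannot be weakened to boundedness in expectation.

\begin{thebibliography}{99}
\bibitem{bianchi} P.~Bianchi and R.~Rios-Zertuche. A closed-measure approach to stochastic approximation. arXiv:2112.05482, 2021.
\bibitem{bonnabel} S.~Bonnabel. Stochastic gradient descent on Riemannian manifolds. \emph{IEEE Trans. Automat. Control}, 58(9):2217--2229, 2013.
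\bibitem{durmus} A.~Durmus, P.~Jim\'enez, \'E.~Moulines, and S.~Said. On Riemannian stochastic approximation schemes with fixed step-size. arXiv:2102.07586, 2021.
\bibitem{eschenburg} J.-H.~Eschenburg. Comparison theorems and hypersurfaces. \emph{Manuscripta Math.}, 59:295--323, 1987.
\bibitem{ghadimi} S.~Ghadimi and G.~Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. \emph{SIAM J. Optim.}, 23(4):2341--2368, 2013.
\bibitem{lezcano} M.~Lezcano-Casado. Geometric optimisation on manifolds with applications to deep learning. arXiv:2203.04794, 2022.
\bibitem{martinez} D.~Mart\'inez-Rubio and S.~Pokutta. Accelerated Riemannian optimization: Handling constraints with a prox to bound geometric penalties. arXiv:2211.14645, 2022.
\bibitem{nickel} M.~Nickel and D.~Kiela. Poincar\'e embeddings for learning hierarchical representations. In \emph{Advances in Neural Information Processing Systems}, 2017.
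\bibitem{oowada} K.~Oowada and H.~Iiduka. Faster convergence of Riemannian stochastic gradient descent with increasing batch size. In \emph{Asian Conference on Machine Learning}, PMLR 304:239--254, 2025.
\bibitem{pennec} X.~Pennec, P.~Fillard, and N.~Ayache. A Riemannian framework for tensor computing. \emph{Int. J. Comput. Vis.}, 66(1):41--66, 2006.
\bibitem{si} H.~Sakai and H.~Iiduka. Convergence of Riemannian stochastic gradient descent on Hadamard manifold. arXiv:2312.07990, 2023. Statements and numbering refer to this version.
\bibitem{tsakai} T.~Sakai. \emph{Riemannian Geometry}. American Mathematical Society, 1996.
\bibitem{wang} X.~Wang and G.~Shi. Riemannian online learning. arXiv:2612.14508, 2026.
\bibitem{wu} H.~Wu. Convergence of Riemannian stochastic gradient descents: Varying batch sizes and nonstandard batch forming. arXiv:2604.06350, 2026.
\bibitem{zhang} H.~Zhang and S.~Sra. First-order methods for geodesically convex optimization. In \emph{Conference on Learning Theory}, 2016. arXiv:1602.06053.
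\bibitem{zinkevich} M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In \emph{International Conference on Machine Learning}, 2003.
\end{thebibliography}

\end{document}
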